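\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Det}{\mathrm{OPT}_{\mathrm{DetBIC}}}
\newcommand{\Rand}{\mathrm{OPT}_{\mathrm{RandBIC}}}

\title{Unbounded Integrality Gaps in Bayesian Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu'alem~\cite{Mu} recently showed that, for makespan minimization on unrelated machines, the best deterministic Bayesian incentive compatible (BIC) mechanism can be worse than the best randomized one by a factor approaching \(8/7\). We ask how large this \emph{BIC-integrality gap} can be, and what makes it large. All our results concern product priors with finite support.

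We prove three results. First, for every number of machines \(m\ge2\), the worst-case integrality gap \emph{equals} the worst-case ratio between the best deterministic BIC mechanism and the first best. For two machines this raises the lower bound from \(8/7\) to \(4/3\). Second, the gap is unbounded. For every large \(m\) and every \(\varepsilon>0\) there is a prior on which a randomized BIC mechanism is within \(1+\varepsilon\) of the first best, while every deterministic BIC mechanism loses a factor \(\Omega(\log m)\). This prior has exponentially many jobs and an exponentially wide range of processing times. Third, when the processing times of the \(n\) jobs are integers between \(1\) and \(P\), the gap is \(O(\log(mnP))\). In the same setting, \(O(\log(mnP/\varepsilon))\) fair coins suffice for an exactly BIC mechanism within \(1+\varepsilon\) of the randomized optimum.
\end{abstract}

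%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In the scheduling problem of Nisan and Ronen~\cite{NR}, \(n\) jobs must be divided among \(m\) machines, each of which privately knows its own processing times. The designer may pay the machines and wants the largest load, the makespan, to be small. Without a prior, the best approximation ratio of a deterministic truthful mechanism is \(m\)~\cite{NR,CKK}, and no randomized truthful mechanism beats \((m+1)/2\)~\cite{ACKKS,WXZ}. Coins therefore improve the prior-free ratio by less than a factor of two.

A designer who knows the prior can tailor a Bayesian incentive compatible (BIC) mechanism to it. The relevant comparison is then made prior by prior, between the best deterministic and the best randomized BIC mechanism. Mu'alem~\cite{Mu} calls their ratio the \emph{BIC-integrality gap} and shows that it can approach \(8/7\). There are reasons to expect the gap to be small. Coins are useless for makespan when there are no incentive constraints. Moreover, each machine already regards the types of the others as random, and for atomless priors this randomness can replace the designer's coins~\cite{CHLS}. Is a deterministic BIC mechanism always within a constant factor of optimal? We show that it is not.

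\paragraph{An Exact Characterization of the Gap.}
On any one prior, the integrality gap is at most the ratio between the best deterministic BIC mechanism and the first best, which is the expected optimal makespan without incentive constraints. Theorem~\ref{thm:equal} shows that the two quantities have the same supremum over finite product priors, for every \(m\ge2\). The proof modifies a given prior so that randomized mechanisms can audit reports at negligible cost, while deterministic mechanisms cannot afford a single audit. Every lower bound against the first best on such priors is thus also a lower bound on the worst-case integrality gap. In particular, the \(4/3\) bound of~\cite{Mu} gives a gap approaching \(4/3\) on two machines.

\paragraph{An Unbounded Separation.}
Theorem~\ref{thm:gap} shows that the gap is \(\Omega(\log m)\). On the priors that witness it, a randomized BIC mechanism comes arbitrarily close to the first best. To prove it, we construct a prior on which a cycle of incentive constraints forces a logarithmic loss, and then add audits. One consequence concerns the algorithm of Daskalakis and Weinberg~\cite{DW}, which approximates the optimal BIC mechanism within a factor \(2\). No constant guarantee against that benchmark is possible with deterministic mechanisms, whatever the running time.

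\paragraph{Derandomization for Bounded Processing Times.}
The separating priors have very many jobs and very widely spread processing times. Theorem~\ref{thm:upper} shows that a gap of \(g\) requires some parameter of the instance to be exponential in \(g\). For integer times between \(1\) and \(P\), it bounds the gap by \(O(\log(mnP))\). The proof is a dichotomy. If all profiles of each machine's opponents are unlikely, we round the optimal randomized mechanism and keep it exactly BIC. Otherwise, few machines deviate from their most likely types, and a suitable affine minimizer is close to the first best.

We do not determine the growth rate of the gap as a function of \(m\) alone. It lies between \(\Omega(\log m)\) and \(m\).

\subsection{Related Work}

The closest work is~\cite{Mu}. It proves the \(8/7\) gap and, on a different prior, an asymptotic \(4/3\) lower bound against the first best. The latter improves the \(1.2\) bound of Mu'alem and Schapira for deterministic BIC mechanisms~\cite{MS}. Chawla, Hartline, Malec, and Sivan~\cite{CHMS} and Giannakopoulos and Kyropoulou~\cite{GK} give upper bounds when the machines are a priori symmetric. Chawla, Immorlica, and Lucier~\cite{CIL} prove a polynomial loss for black-box BIC transformations of makespan algorithms. Their result limits what can be done with query access to an algorithm, whereas ours concerns which mechanisms exist.

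In revenue maximization, lotteries can beat deterministic prices by an unbounded factor, already for one buyer~\cite{BCKW}. With several agents whose types are independent and atomless, Chen, He, Li, and Sun~\cite{CHLS} show that every BIC mechanism has an equivalent deterministic one. Our Lemma~\ref{lem:purify} is a quantitative counterpart for finite scheduling priors.

Several of our tools are borrowed. That rare audits can enforce honesty cheaply is familiar from the theory of auditing~\cite{MP}, and Nisan and Ronen~\cite{NR} reach the optimum in a model with verification. Our model has no verification: the audits are ordinary jobs. Summing incentive constraints around a cycle goes back to Rochet~\cite{Ro} and was used in scheduling by Lavi and Swamy~\cite{LS}. Our rounding adds a strictly truthful lottery with small probability, as in virtual implementation~\cite{AM} (see also~\cite{FKKV}), and then fixes the coins by sampling, as in Newman's theorem~\cite{Ne}.

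%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model and Preliminaries}
\label{sec:model}

There are \(m\ge2\) machines and \(n\ge1\) jobs, and \([m]=\{1,\dots,m\}\). The type \(T_i\in\mathbb R_{\ge0}^n\) of machine \(i\) lists its processing times. Throughout, a \emph{prior} is a product distribution \(F=F_1\times\dots\times F_m\) in which each \(F_i\) has finite support \(S_i\). The coordinates of one machine's type may be correlated.

An allocation \(x\) gives each job \(j\) to exactly one machine \(x_j\). At a profile \(t\), the load of machine \(i\) is \(L_i(x,t_i)=\sum_{j:x_j=i}t_{ij}\), and the makespan is \(\Cmax(x,t)=\max_iL_i(x,t_i)\). We write \(\OPT_m(t)=\min_x\Cmax(x,t)\). The \emph{first best} is \(\FB(F)=\E[\OPT_m(T)]\), which we assume to be positive.

An \emph{allocation rule} maps each profile in the support to a distribution over allocations. Its \emph{cost} is its expected makespan under truthful reports. A \emph{\(b\)-bit} rule is a function of the profile and of a uniform seed in \(\{0,1\}^b\). A \emph{deterministic} rule is a \(0\)-bit rule. For \(a\in S_i\), the interim allocation \(q_i(a)\in[0,1]^n\) lists the probabilities that machine \(i\) receives each job when it reports \(a\) and the others report truthfully.

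\begin{definition}
For \(\sigma\ge0\), a rule is \emph{\(\sigma\)-BIC} if there are payments \(P_i:S_i\to\mathbb R\) such that
\begin{equation}
\label{eq:bic}
P_i(a)-a\cdot q_i(a)\ \ge\ P_i(a')-a\cdot q_i(a')-\sigma
\qquad\text{for all }i\text{ and all }a,a'\in S_i .
\end{equation}
A \emph{BIC mechanism} is a \(0\)-BIC rule together with such payments.
\end{definition}

Only interim payments matter for incentives, so it is no restriction that \(P_i\) depends only on machine \(i\)'s report. A report outside \(S_i\) can be treated as that type's best report in \(S_i\). Adding a large constant to all payments gives ex-post individual rationality on the support, so our results hold with or without that requirement.

Let \(\Det(F)\) and \(\Rand(F)\) be the least costs of deterministic and of randomized BIC mechanisms. The second is the value of a finite linear program, so both are attained. The MinWork mechanism, which gives each job to a fastest machine, is a truthful \(m\)-approximation~\cite{NR}. Hence
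\begin{equation}
\label{eq:order}
\FB(F)\le\Rand(F)\le\Det(F)\le m\cdot\FB(F).
\end{equation}
The worst-case integrality gap and the worst-case deterministic ratio are
\[
\Gamma_m=\sup_F\frac{\Det(F)}{\Rand(F)},
\qquad
\rho_m=\sup_F\frac{\Det(F)}{\FB(F)},
\]
where \(F\) ranges over priors with \(m\) machines and any number of jobs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Integrality Gap and the Deterministic Ratio}
\label{sec:audit}

This section proves that \(\Gamma_m=\rho_m\). We make a given prior occur only in a rare event. Outside that event, some machine can do all the work in no time. A randomized mechanism uses these likely profiles for very occasional audits. A deterministic mechanism would have to audit at a likely profile with certainty, which costs more than the whole rare event.

\paragraph{The audited prior.}
Fix a prior \(F\). Let \(p_{\min}\) be the least probability of a profile in its support, and put
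\[
n'=n+\sum_{i=1}^m|S_i|,
\qquad
W=1+\max_{i}\max_{a\in S_i}\sum_{j=1}^na_j .
\]
Given \(0<\gamma\le1/n'\) and an integer \(b\ge0\), let
\begin{equation}
\label{eq:pi}
\pi=\frac{2^{-b}\,p_{\min}\,\gamma^2}{6W}.
\end{equation}
Note that \(\gamma\le1/2\) and \(\pi\le\gamma/(6W)\le1/2\). Only \(b=0\) is needed before Section~\ref{sec:consequences}.

The audited prior \(F'=F'(\gamma,b)\) has \(n'\) jobs: the original ones, and an \emph{audit job} \((i,a)\) for each machine \(i\) and each \(a\in S_i\). Type \(a\) of machine \(i\) is extended to a type \(\hat a\) with processing time
\begin{itemize}[nosep]
\item \(a_j+\gamma\) for each original job \(j\),
\item \(\gamma^2\) for its own audit job \((i,a)\), and
\item \(\gamma\) for every other audit job.
\end{itemize}
The coordinates of \(\hat a\) are all at least \(\gamma^2\), and they sum to at most \(W\). A machine \(i\ge3\) has type \(\hat a\) with \(a\sim F_i\). Each of machines \(1\) and \(2\) draws its type in this way with probability \(\pi\), and otherwise has the \emph{zero type}, whose processing times are all \(0\). The machines are independent.

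A profile is \emph{active} if no machine has the zero type, and \emph{quiet} otherwise. The active profiles have total probability \(\pi^2\), so
\begin{equation}
\label{eq:fb-audit}
\FB(F')\ge\pi^2\,\FB(F).
\end{equation}
When machine \(i\) reports a nonzero type, the reported profile is active with probability \(\pi_i\), where \(\pi_1=\pi_2=\pi\) and \(\pi_i=\pi^2\) for \(i\ge3\).

\subsection{A Randomized BIC Mechanism}

\begin{lemma}[Random audits are cheap]
\label{lem:audit-rand}
\(\Rand(F')\le\pi^2\bigl(\FB(F)+(n'+4mW)\gamma\bigr)\).
\end{lemma}

\begin{proof}
Let \(\beta_i=4W\pi_i/\gamma\), which is less than \(1\). Use the following rule.
\begin{itemize}
\item At an active profile \((\hat t_1,\dots,\hat t_m)\), allocate the original jobs optimally for \(t\), and give all audit jobs to machine \(1\).
\item At a quiet profile, each machine \(i\) with a nonzero report \(\hat a\) receives its audit job \((i,a)\) with probability \(\beta_i\). All remaining jobs go to a single machine, chosen uniformly among those that report the zero type.
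\end{itemize}
A report \(\hat a\) is paid its interim load \(\hat a\cdot q_i(\hat a)\), which is at most \(\pi_iW+\beta_i\gamma^2\le3\pi W\). A zero report is paid \(3\pi W\).

We check the three kinds of deviation. The zero type has no costs and already receives the largest payment. A type \(\hat a\) has truthful utility \(0\). If it reports the zero type, it receives all original jobs with probability at least \(1/2\), so its utility is at most \(3\pi W-\gamma/2\le0\). If it reports another nonzero type \(\hat a'\), its utility is
\[
(\hat a'-\hat a)\cdot q_i(\hat a')
\ \le\ \pi_iW-(1-\pi_i)\beta_i(\gamma-\gamma^2)
\ \le\ \pi_iW-\frac{\beta_i\gamma}{4}\ =\ 0 .
\]
Here \(\pi_iW\) bounds the gain at active profiles, and the second term is the loss from audits at quiet profiles. Thus the mechanism is BIC.

At an active profile the makespan is at most \(\OPT_m(t)+n'\gamma\). At a quiet profile it is \(\gamma^2\) if some machine is audited and \(0\) otherwise. Machine \(i\) has a nonzero type with probability \(\pi^2/\pi_i\), so it is audited with probability at most \(4W\pi^2/\gamma\). The quiet profiles therefore contribute at most \(4mW\gamma\pi^2\) to the cost.
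\end{proof}

\subsection{The Deterministic BIC Optimum}

\begin{lemma}[Audits need coins]
\label{lem:audit-det}
For every \(b\)-bit BIC mechanism for \(F'(\gamma,b)\), there is a \(b\)-bit \(\gamma\)-BIC rule \(X\) for \(F\) such that the cost of the mechanism is at least \(\pi^2\) times the cost of \(X\).
\end{lemma}

\begin{proof}
Suppose first that, at some quiet profile and some seed, a machine of nonzero type receives a job. Every quiet profile has probability at least \(\pi p_{\min}/2\). By~\eqref{eq:pi}, the cost is then at least
\[
2^{-b}\cdot\frac{\pi p_{\min}}2\cdot\gamma^2=3\pi^2W .
\]
Every rule for \(F\) costs at most \(W\), so any constant rule serves as \(X\).

Otherwise, nonzero types receive jobs only at active profiles. Let \(X\) allocate the original jobs at \(t\) as the mechanism does at \((\hat t_1,\dots,\hat t_m)\), using the same seed. Extending the types does not decrease any load, so the cost inequality holds.

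It remains to show that \(X\) is \(\gamma\)-BIC. Let \(\bar q_i(a)\in[0,1]^{n'}\) be the expected allocation of the report \(\hat a\), conditional on the profile being active. Its interim allocation in the mechanism is \(\pi_i\bar q_i(a)\), and the original coordinates of \(\bar q_i(a)\) form the interim allocation of \(a\) under \(X\). Regard \(a\) as a vector in \(\mathbb R^{n'}\) that is zero on the audit jobs. If \(P'_i\) denotes the payments of the mechanism, set
\[
P_i(a)=\frac{P_i'(\hat a)}{\pi_i}-(\hat a-a)\cdot\bar q_i(a).
\]
Under \(X\), the utility of type \(a\) from reporting \(a'\) is then
\[
\frac{P_i'(\hat a')-\hat a\cdot\pi_i\bar q_i(a')}{\pi_i}
+\bigl((\hat a-a)-(\hat a'-a')\bigr)\cdot\bar q_i(a').
\]
The first term is maximized at \(a'=a\), because the mechanism is BIC. The second term vanishes at \(a'=a\). For \(a'\ne a\) it is at most \(\gamma\), since the only positive coordinate of \((\hat a-a)-(\hat a'-a')\) is \(\gamma-\gamma^2\), at the job \((i,a')\).
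\end{proof}

\begin{theorem}[The gap equals the deterministic ratio]
\label{thm:equal}
For every \(m\ge2\), \(\Gamma_m=\rho_m\), where both suprema are over finite product priors.
\end{theorem}

\begin{proof}
By~\eqref{eq:order}, \(\Gamma_m\le\rho_m\). Conversely, fix \(F\). For each deterministic rule, the least \(\sigma\ge0\) for which it is \(\sigma\)-BIC is the value of a linear program. This value is attained, so it is positive unless the rule is BIC. There are finitely many deterministic rules. Hence, for all small enough \(\gamma\), every deterministic \(\gamma\)-BIC rule for \(F\) is BIC. For such \(\gamma\), Lemmas~\ref{lem:audit-rand} and~\ref{lem:audit-det} with \(b=0\) give
\[
\Gamma_m\ \ge\ \frac{\Det(F')}{\Rand(F')}\ \ge\ \frac{\Det(F)}{\FB(F)+(n'+4mW)\gamma}.
\]
Let \(\gamma\to0\) and take the supremum over \(F\).
\end{proof}

For each \(0<\delta<1/4\), Mu'alem~\cite{Mu} gives a prior with two machines, two jobs, and two types per machine for which \(\Det/\FB\ge4/(3+\delta)\). Hence \(\Gamma_2\ge4/3\), already with six jobs and three types per machine.

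%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Logarithmic Deterministic--Randomized Separation}
\label{sec:log}

We now construct a prior to which the audits will be added. Each machine has a ladder of \(\Theta(\log^2m)\) increasingly fast types. Any good schedule gives an average rung a constant load, and each rung can imitate the one below at half the cost. The top rung therefore earns a rent of \(\Omega(\log^2m)\). A sequence of only \(O(\log m)\) rare \emph{flat} types leads from the top back to the bottom. Along it the rent can fall only by the loads of these types, so their average load must be \(\Omega(\log m)\). Throughout this section, \(m\) is sufficiently large.

\paragraph{The hard instance.}
Let \(h=\lfloor(\ln m)/10\rfloor\), and let \(H\) be the power of two in \([m^2,2m^2)\). Let \(\mathcal C\) be the set of integer powers of two in \([e^{-3h},H]\). Write \(c_0=\min\mathcal C<2e^{-3h}\) and \(s=|\mathcal C|=O(h)\).

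Each machine independently draws a label. For each \(c\in\mathcal C\), it is \emph{flat with rate \(c\)} with probability \(h^2/m\). For each \(\ell\in\{0,\dots,2h^2\}\), it is a \emph{ladder machine of level \(\ell\)} with probability \(p_\ell=p_0e^{-\ell/h}\), where \(p_0\) makes the probabilities sum to \(1\). The flat labels have total probability at most \(1/2\), and \(\sum_{g\ge1}e^{-g/h}\le h\). Hence
\begin{equation}
\label{eq:p}
p_\ell\ge\frac{e^{-2h}}{4h},
\qquad
\sum_{\ell>k}p_\ell\le h\,p_k .
\end{equation}

There are \(h^2\) classes of jobs, indexed by \(k\in\{h^2,\dots,2h^2-1\}\). For each class put
\[
\theta_k=\frac{2}{mp_k},\qquad
\lambda_k=1-e^{-\theta_k}\le\theta_k,\qquad
\mu_k=\theta_k\,m\sum_{\ell>k}p_\ell\le2h,\qquad
w_k=mp_ke^{\mu_k}.
\]
For each \(A\subseteq[m]\) there is a job \((k,A)\) of \emph{size} \(w_k\lambda_k^{|A|}(1-\lambda_k)^{m-|A|}\). Its processing time on machine \(i\) is its size multiplied by the \emph{rate}
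\[
\begin{cases}
H & \text{if } i\notin A,\\
c & \text{if } i\in A\text{ is flat with rate }c,\\
\min\{2^{k-\ell},H\} & \text{if } i\in A\text{ has level }\ell\le k,\\
0 & \text{if } i\in A\text{ has level }\ell>k .
\end{cases}
\]
Call this prior \(F^*\). For a fixed machine, \(a_\ell\) denotes the type of level \(\ell\) and \(f_c\) the flat type of rate \(c\).\footnote{Different labels may give the same vector of processing times. A mechanism then treats them alike, which does not affect the argument.} The jobs \((k,\varnothing)\) show that \(\FB(F^*)>0\).

The sizes in class \(k\) are \(w_k\) times the law of a random set that contains each machine independently with probability \(\lambda_k\). So for \(U\subseteq[m]\) and \(i\notin U\),
\begin{equation}
\label{eq:size}
\sum_{A:\,A\cap U=\varnothing}\mathrm{size}(k,A)=mp_k\,e^{\mu_k-\theta_k|U|},
\qquad
\sum_{A\ni i:\,A\cap U=\varnothing}\mathrm{size}(k,A)\le2\,e^{\mu_k-\theta_k|U|}.
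\end{equation}
Taking \(U=\varnothing\), the jobs with \(i\in A\) have total size at most \(2h^2e^{2h}\). Also, the sum of all loads in any allocation is at most \(Hme^{2h}\le m^4\).

\paragraph{Typical profiles.}
Let \(\nu_\ell\) be the number of machines of level \(\ell\), and let \(\nu_{>k}=\sum_{\ell>k}\nu_\ell\). Call the labels \emph{typical} if \(|\nu_\ell-mp_\ell|\le mp_\ell/(2h)\) for every \(\ell\), and each flat label occurs at most \(2h^2\) times. By~\eqref{eq:p}, \(mp_\ell\ge e^{8h}/(4h)\). The Chernoff bound shows that the labels are atypical with probability at most
\[
\sum_\ell2\exp\Bigl(-\frac{mp_\ell}{12h^2}\Bigr)+s\,e^{-h^2/3}\ \le\ m^{-4}.
\]
Thus atypical labels contribute at most \(1\) to the expectation of any sum of loads. For typical labels and every class \(k\),
\begin{equation}
\label{eq:typical}
|\theta_k\nu_{>k}-\mu_k|\le1,
\qquad
\theta_k\nu_\ell\ge1\quad\text{for all }\ell\le k .
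\end{equation}

\paragraph{The first-best optimum.}
Suppose the labels are typical. Give job \((k,A)\) to a ladder machine of highest level in \(A\), or to machine \(1\) if \(A\) contains no ladder machine.

Under the first case, a machine \(i\) of level \(\ell\) receives \((k,A)\) only if \(i\in A\) and \(A\) avoids the \(\nu_{>\ell}\) machines of higher level. Classes \(k<\ell\) cost it nothing. By~\eqref{eq:size} and~\eqref{eq:typical}, a class \(k\ge\ell\) costs it at most
\[
2^{k-\ell}\cdot2e^{\mu_k-\theta_k\nu_{>\ell}}\ \le\ 2e\,(2/e)^{k-\ell}.
\]
These terms sum to at most \(2e^2/(e-2)<21\). By the same two displays, the class-\(k\) jobs whose sets contain no ladder machine have total size at most \(mp_ke^{-k}\). Together, all such jobs add at most \(Hme^{-h^2}\le1\) to the load of machine \(1\). Adding the contribution of atypical labels,
\begin{equation}
\label{eq:fb-star}
\FB(F^*)\le23 .
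\end{equation}

\subsection{The Cycle Inequality}

Fix a \((1/m)\)-BIC rule for \(F^*\), deterministic or randomized, and let \(B\) be its cost. For each machine \(i\), define
\[
U_i=\sum_{\ell<2h^2}(a_\ell-a_{\ell+1})\cdot q_i(a_\ell),
\qquad
D_i=\sum_{c\in\mathcal C}f_c\cdot q_i(f_c).
\]

\begin{claim}[Cycle inequality]
\label{clm:cycle}
For every machine \(i\), \(U_i\le D_i+2\).
\end{claim}

\begin{proof}
Let \(u(y)=P_i(y)-y\cdot q_i(y)\). Applying~\eqref{eq:bic} to a type \(z\) that reports \(y\) gives
\[
u(z)-u(y)\ \ge\ (y-z)\cdot q_i(y)-1/m .
\]
Sum this over the consecutive pairs \((y,z)\) of the cycle
\[
a_0,\ a_1,\ \dots,\ a_{2h^2},\ f_{c_0},\ f_{2c_0},\ \dots,\ f_H,\ a_0 .
\]
The left sides cancel and there are fewer than \(m\) pairs, so the terms \((y-z)\cdot q_i(y)\) sum to at most \(1\).

The ladder steps contribute \(U_i\). The types \(a_{2h^2}\) and \(f_{c_0}\) differ only on jobs with \(i\in A\), where their rates are \(0\) and \(c_0\). That step contributes at least \(-2c_0h^2e^{2h}\ge-1\). Since \(f_{2c}\le2f_c\) coordinatewise, the flat steps contribute at least \(-D_i\). The last step is nonnegative because \(f_H\ge a_0\).
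\end{proof}

\begin{claim}[The ladder does the work]
\label{clm:work}
\(\sum_iU_i\ge m\,(h^2/6-B/2)\).
\end{claim}

\begin{proof}
Given the labels and the realized allocation, assign each job \(j\) a \emph{score}. If \(j\) goes to a machine of level \(\ell<2h^2\), its score is \((a_\ell-a_{\ell+1})_j/p_\ell\), computed with that machine's types. Otherwise its score is \(0\). Scores are nonnegative, and their expected sum is \(\sum_iU_i\).

Suppose the labels are typical. Call \((k,A)\) \emph{live} if \(A\) contains no machine of level above \(k\), and let its \emph{weight} be its size divided by \(p_k\). By~\eqref{eq:size} and~\eqref{eq:typical}, the live jobs have total weight at least \(mh^2/e\).

Consider a live job \((k,A)\) that a ladder machine of level \(\ell\) processes at a rate below \(H\). The machine belongs to \(A\), so \(\ell\le k\) and the rate is \(2^{k-\ell}\). At level \(\ell+1\) the rate would be at most half of this. Since \(p_\ell\le2^{k-\ell}p_k\), the score of the job is at least half its weight.

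Every other live job is processed at rate \(H\) or by a flat machine. The jobs processed at rate \(H\) have total size at most \(m\Cmax/H\le\Cmax\). There are at most \(2sh^2\) flat machines, and each receives total size at most \(e^{3h}\Cmax\). By~\eqref{eq:p}, all these jobs have total weight at most
\[
4he^{2h}\bigl(1+2sh^2e^{3h}\bigr)\Cmax\ \le\ m\,\Cmax .
\]
For typical labels, the total score is therefore at least \(\frac12(mh^2/e-m\Cmax)\). Taking expectations and using \((1-m^{-4})/(2e)\ge1/6\) proves the claim.
\end{proof}

\subsection{The Lower Bound}

\begin{proposition}
\label{prop:base}
There is an absolute constant \(\kappa>0\) such that, for all large \(m\), every \((1/m)\)-BIC rule for \(F^*\) has cost at least \(\kappa\ln m\).
\end{proposition}

\begin{proof}
Each flat label has probability \(h^2/m\). So \(\sum_iD_i\) equals \(m/h^2\) times the expected total load of the flat machines. For typical labels, that total load is at most \(2sh^2\Cmax\). Hence
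\[
\sum_iD_i\le\frac m{h^2}\bigl(2sh^2B+1\bigr)\le m(2sB+1).
\]
Claims~\ref{clm:cycle} and~\ref{clm:work} now give \(h^2/6-B/2\le2sB+3\). Since \(s=O(h)\), we get \(B=\Omega(h)\).
\end{proof}

\begin{theorem}[Unbounded integrality gap]
\label{thm:gap}
There is an absolute constant \(c>0\) with the following property. For all large \(m\) and every \(0<\varepsilon\le1\), there is a finite product prior \(F'\) with \(m\) machines, \(O(\log^2m)\) types per machine, and \(2^{O(m)}\) jobs such that
\[
\Rand(F')\le(1+\varepsilon)\,\FB(F')
\qquad\text{and}\qquad
\Det(F')\ge c\ln m\cdot\Rand(F').
\]
In particular, \(\Gamma_m=\Omega(\log m)\).
\end{theorem}

\begin{proof}
Let \(F'=F'(\gamma,0)\) be the audited version of \(F^*\), where \(\gamma\le1/n'\le1/m\) is so small that \((n'+4mW)\gamma\le\varepsilon\,\FB(F^*)\). By Lemma~\ref{lem:audit-rand},
\[
\Rand(F')\le(1+\varepsilon)\pi^2\,\FB(F^*).
\]
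This is at most \((1+\varepsilon)\FB(F')\) by~\eqref{eq:fb-audit}, and at most \(46\pi^2\) by~\eqref{eq:fb-star}. By Lemma~\ref{lem:audit-det} and Proposition~\ref{prop:base}, \(\Det(F')\ge\pi^2\kappa\ln m\). Take \(c=\kappa/46\).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derandomization}
\label{sec:upper}

In an audited prior, the processing times are enormous compared with the first best. We now bound the gap in terms of this ratio and the size of the instance.

\begin{definition}[Parameters of a prior]
\label{def:N}
Let \(\Tmax\) be the largest processing time in the support of \(F\), and let \(V\) be the largest number of distinct values taken by any one entry \(T_{ij}\). Put
\[
R=\max\Bigl\{1,\frac{\Tmax}{\FB(F)}\Bigr\},
\qquad
N=mnVR,
\qquad
\alpha=\max_i\max_{t_{-i}}\Prb[T_{-i}=t_{-i}],
\]
where \(T_{-i}\) lists the types of the machines other than \(i\).
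\end{definition}

Every makespan is at most \(n\Tmax\le nR\cdot\FB(F)\). If all processing times lie in \(\{1,\dots,P\}\), then \(V,R\le P\), and so \(N\le mnP^2\).

\subsection{Priors with Small Atoms}

Fixing the coins separately at each profile perturbs the interim allocations only slightly when \(\alpha\) is small. Even a slight perturbation can break a tight incentive constraint, so we first make the constraints strict.

\begin{lemma}[Exactly BIC rounding]
\label{lem:purify}
Let \(0<\varepsilon\le1\) and let \(b\ge0\) be an integer. If \(2^{-b}\alpha\le\varepsilon^2/(16N^3)\), then some \(b\)-bit BIC mechanism has cost at most \((1+\varepsilon)\Rand(F)\).
\end{lemma}

\begin{proof}
\emph{Step 1: a strictly truthful lottery.}
Choose a machine \(i\) uniformly at random. For each job \(j\), consider the midpoints between consecutive possible values of \(T_{ij}\); there are fewer than \(V\) of them. Draw each midpoint with probability \(1/V\), and none with the remaining probability. If a midpoint is drawn and machine \(i\)'s reported time is below it, machine \(i\) receives the job and is paid the midpoint. Otherwise the job goes, unpaid, to machine \(i+1\) (modulo \(m\)).

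A machine's report affects its utility only when that machine is chosen. Suppose type \(a\) reports \(a'\) with \(a'_j\ne a_j\). It loses \(|\theta-a_j|\) on job \(j\) whenever the drawn midpoint \(\theta\) lies between \(a_j\) and \(a_j'\), and nothing changes otherwise. The midpoint in this interval that is nearest to \(a_j'\) satisfies \(|\theta-a_j|\ge|a_j-a_j'|/2\). The misreport thus loses at least \(\|a-a'\|_1/(2mV)\) in expectation.

Run this lottery with probability \(\eta=\varepsilon/(2nR)\), and an optimal randomized BIC mechanism otherwise. The mixture costs at most \(\Rand(F)+\frac\varepsilon2\FB(F)\). In it, type \(a\) loses at least \(\delta\|a-a'\|_1\) by reporting \(a'\), where
\[
\delta=\frac{\eta}{2mV}=\frac{\varepsilon}{4N}.
\]

\emph{Step 2: fixing the coins.}
For every profile and every seed in \(\{0,1\}^b\), independently draw one allocation from the mixture at that profile. This defines a \(b\)-bit rule. We use Hoeffding's inequality in the following form. An average of independent \([0,1]\)-valued variables, with all weights at most \(\bar\alpha\), exceeds its mean by more than \(\delta\) with probability at most \(\exp(-2\delta^2/\bar\alpha)\). The same bound holds for falling below the mean.

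Each interim allocation probability of the new rule is such an average with \(\bar\alpha=2^{-b}\alpha\). So is its cost divided by \(n\Tmax\). By assumption, \(2\delta^2/\bar\alpha\ge2N\). Each machine has at most \(V^n\) types, and
\[
(2mnV^n+1)\,e^{-2N}<1,
\]
because \(\ln(3mn)\le mn\le N\) and \(n\ln V<N\). Hence we can fix the draws so that two properties hold. First, every interim allocation differs from that of the mixture by a vector \(e_i(a)\) with \(\|e_i(a)\|_\infty\le\delta\). Second, the cost exceeds that of the mixture by at most \(\delta n\Tmax\le\frac\varepsilon2\FB(F)\). By~\eqref{eq:order}, the cost is at most \((1+\varepsilon)\Rand(F)\).

\emph{Step 3: payments.}
Pay each report \(a'\) its interim payment in the mixture plus \(a'\cdot e_i(a')\). The utility of type \(a\) from reporting \(a'\) changes by \((a'-a)\cdot e_i(a')\). This is \(0\) for \(a'=a\) and at most \(\delta\|a-a'\|_1\) otherwise. By Step~1, truthful reporting remains optimal.
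\end{proof}

\subsection{Priors with Large Atoms: A General Upper Bound}

If \(\alpha\) is large, only a few machines are likely to differ from their most probable types. An affine minimizer can then balance the predictable machines and lose only a factor proportional to the number of exceptions.

\begin{proposition}
\label{prop:affine}
For every finite product prior, some deterministic dominant-strategy truthful mechanism has cost at most \(2\lceil\log_2(2nR/\alpha)\rceil\cdot\FB(F)\).
\end{proposition}

The proof is in Appendix~\ref{app:affine}.

\begin{theorem}[Upper bound on the gap]
\label{thm:upper}
Every finite product prior \(F\) satisfies
\[
\frac{\Det(F)}{\Rand(F)}\le8\log_2N+10,
\]
with \(N\) as in Definition~\ref{def:N}. In particular, the gap is \(O(\log(mnP))\) when all processing times lie in \(\{1,\dots,P\}\).
\end{theorem}

\begin{proof}
If \(\alpha\le1/(16N^3)\), then Lemma~\ref{lem:purify} with \(b=0\) and \(\varepsilon=1\) bounds the gap by \(2\). Otherwise \(2nR/\alpha\le16N^4\), since \(2nR\le N\). Proposition~\ref{prop:affine} and~\eqref{eq:order} then bound the gap by \(2(4\log_2N+5)\).
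\end{proof}

\subsection{Consequences and Examples}
\label{sec:consequences}

\paragraph{Examples.}
By Lemma~\ref{lem:purify}, the gap is at most \(1+\varepsilon\) in each of the following cases, where \(0<\varepsilon\le1\).
\begin{itemize}[leftmargin=*]
\item \textbf{Many uncertain machines.} If no type of any machine has probability above \(1/2\), then \(\alpha\le2^{1-m}\). It suffices that \(m\ge3\log_2N+2\log_2(1/\varepsilon)+5\). For such priors with positive integer times, the gap tends to \(1\) as \(m\) grows, provided that \(n\) and \(P\) are polynomial in \(m\).
\item \textbf{Two diffuse machines.} Suppose that, for two of the machines, every type has probability at most \(\varepsilon^2/(16N^3)\). Every machine has one of these two as an opponent, so \(\alpha\) obeys the same bound.
\end{itemize}

Our two constructions also show how many coins a mechanism needs. For fixed large \(m\) and fixed \(\varepsilon\), the worst-case seed length lies between \(\frac12\log_2N-O(1)\) and \(3\log_2N+O(1)\).

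\begin{proposition}[Seed length]
\label{prop:seed}
For every finite product prior and every \(0<\varepsilon\le1\), some BIC mechanism with \(\lceil3\log_2N+2\log_2(1/\varepsilon)\rceil+4\) bits has cost at most \((1+\varepsilon)\Rand\). Conversely, for all large \(m\) and every \(b\ge0\), there is a finite product prior with \(N\le4^b\,2^{O(m\log m)}\) on which every \(b\)-bit BIC mechanism has cost \(\Omega(\log m)\cdot\Rand\).
\end{proposition}

The proof is in Appendix~\ref{app:seed}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Over finite product priors, the worst-case BIC-integrality gap equals the worst-case deterministic BIC approximation ratio, and it grows at least logarithmically with the number of machines. Deterministic mechanisms can lose this factor even where randomized ones are essentially first best. With positive integer times at most \(P\), the gap is \(O(\log(mnP))\).

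Two questions remain open here. The first is the order of \(\Gamma_m\). By Theorem~\ref{thm:equal}, \(\Gamma_m=o(m)\) holds exactly when deterministic BIC mechanisms approximate the first best sublinearly on all finite product priors. The second is the right dependence on \(N\). Proposition~\ref{prop:seed} with \(b=0\) gives a gap of \(\Omega(\log\log N)\), while Theorem~\ref{thm:upper} gives \(O(\log N)\).

\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:affine}}
\label{app:affine}

\begin{proof}
Let \(C=\lceil\log_2(2nR/\alpha)\rceil\ge1\). Let \(t_i^0\) be a most probable type of machine \(i\), and let \(r_i\) be its probability. For an allocation \(x\), define the offset
\[
g(x)=\min_{z\ge0}\Bigl[Cz-\sum_i\min\{L_i(x,t_i^0),z\}\Bigr],
\]
which does not depend on the reports. At a reported profile \(t\), choose an allocation minimizing
\[
\Phi(x)=g(x)+\sum_iL_i(x,t_i),
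\]
with a fixed tie-breaking order. Pay machine \(i\) a constant minus \(g(x)+\sum_{l\ne i}L_l(x,t_l)\). Its utility is then that constant minus \(\Phi(x)\), evaluated with its true type. Hence truthful reporting is a dominant strategy.

Let \(Z\) be the number of machines with \(t_i\ne t_i^0\), and suppose that \(Z\le C-1\). Write
\[
\phi_i(x,z)=L_i(x,t_i)-\min\{L_i(x,t^0_i),z\},
\qquad\text{so that}\qquad
\Phi(x)=\min_{z\ge0}\Bigl[Cz+\sum_i\phi_i(x,z)\Bigr].
\]
Take an optimal allocation \(x^*\) and \(z=\OPT_m(t)\). Then \(\phi_i=0\) if \(t_i=t_i^0\), and \(\phi_i\le z\) otherwise. Thus \(\Phi(x^*)\le(2C-1)\OPT_m(t)\).

For any \(x\) and \(z\), we have \(\phi_i\ge L_i(x,t_i)-z\) for every \(i\), and \(\phi_i\ge0\) if \(t_i=t_i^0\). Apply the first bound to a most loaded machine and to all machines with \(t_i\ne t_i^0\), and the second to the rest. This gives
\[
Cz+\sum_i\phi_i(x,z)\ \ge\ \Cmax(x,t)+(C-1-Z)z\ \ge\ \Cmax(x,t).
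\]
So the chosen allocation has makespan at most \(\Phi(x^*)\le(2C-1)\OPT_m(t)\).

It remains to treat the event \(Z\ge C\). For some \(i_0\) we have \(\alpha=\prod_{i\ne i_0}r_i\). Since \(2-r\le1/r\) for \(0<r\le1\),
\[
\E[2^Z]=\prod_i(2-r_i)\le\frac2\alpha,
\qquad\text{and hence}\qquad
\Prb[Z\ge C]\le\frac{2}{\alpha\,2^C}\le\frac1{nR}.
\]
Every makespan is at most \(nR\cdot\FB(F)\), so this event contributes at most \(\FB(F)\). The total cost is at most \(2C\cdot\FB(F)\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:seed}}
\label{app:seed}

\begin{proof}
The first statement follows from Lemma~\ref{lem:purify} and \(\alpha\le1\).

For the second, let \(F'=F'(\gamma,b)\) be the audited version of \(F^*\) with \(\gamma=1/(n'+4mW)\le1/m\). By Lemma~\ref{lem:audit-rand} and~\eqref{eq:fb-star}, \(\Rand(F')\le24\pi^2\). By Lemma~\ref{lem:audit-det} and Proposition~\ref{prop:base}, every \(b\)-bit BIC mechanism costs at least \(\pi^2\kappa\ln m\).

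We now bound \(N\) for \(F'\). We have \(n'=2^{O(m)}\) and \(W\le1+m^4\), so \(1/\gamma=2^{O(m)}\). Every label has probability at least \(1/m\), so \(p_{\min}\ge m^{-m}\). By~\eqref{eq:pi}, \(1/\pi\le2^b\,2^{O(m\log m)}\). At an active profile every original job takes time at least \(\gamma\) on every machine. Hence \(\FB(F')\ge\pi^2\gamma\) and \(R\le W/(\pi^2\gamma)\). Finally, \(V\) is at most the number of types per machine, which is \(O(\log^2m)\). Therefore \(N=mn'VR\le4^b\,2^{O(m\log m)}\).
\end{proof}

\end{document}
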